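# A Short Proof of Proper Pareto M-Stationarity under Quasinormality or RCPLD for Multiobjective Problems with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multiobjective problems with equilibrium constraints and continuously differentiable data. A theorem of Zhang, Zhang, Lin and Yang states that a locally Pareto optimal solution is proper Pareto M-stationary if it satisfies their version of quasinormality or of the relaxed constant positive linear dependence condition (RCPLD). We derive both cases from one penalty sequence, using only compactness, Fermat's rule and linear algebra. The proof also allows some ε-constraint subproblems to satisfy the first condition and the remaining ones the second.

**Keywords** Multiobjective problem with equilibrium constraints · Quasinormality · RCPLD · Proper Pareto M-stationarity

**Mathematics Subject Classification** 90C29 · 90C33 · 90C46

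## 1 Introduction

In a multiobjective problem with equilibrium constraints (MOPEC), one would like a stationarity condition in which every objective has a positive multiplier. With ordinary constraints, such a condition is obtained by minimizing each objective subject to bounds on the others and adding the resulting multiplier rules. With complementarity constraints, addition can destroy Mordukhovich (M-) stationarity: the multiplier pairs $(-1,0)$ and $(0,-1)$ have admissible signs, but their sum does not.

The main theorem of Zhang, Zhang, Lin and Yang [1, Theorem 4.2] nevertheless gives M-stationarity with positive objective multipliers at a locally Pareto optimal solution of a smooth MOPEC, under the MOPEC quasinormality or the MOPEC-RCPLD. This paper gives a short, self-contained proof of that theorem. We minimize the sum of the objectives, penalizing both infeasibility and any increase of an objective. At a minimizer the sum has not increased, so some objective has not increased, and its penalty multiplier is zero. Only the constraints of one subproblem remain, and these are the constraints that the hypothesis controls.

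The proof in [1], the only one we know of for the full theorem, treats the two hypotheses by different methods. For quasinormality, it combines multiobjective multiplier rules, an error bound theorem and an adaptation of the enhanced Fritz John argument of [2]. For RCPLD, it uses limiting normal cone estimates to produce one sequence per objective, and these must be replaced by a common sequence before the multipliers are added. The proof below needs none of these results and never adds multipliers of different subproblems.

Our tools are classical. The summed problem is the Charnes–Cooper scalarization; see [3]. Quadratic penalty proofs of multiplier rules go back to McShane [4] and Hestenes [5]. The closest arguments to ours are the single-objective ones of Kanzow and Schwartz [2] and of Xu and Ye [6,7], from which we take the penalty with slack variables. The support reduction in the RCPLD case is the Carathéodory argument of Andreani et al. [8], which we carry out in full. Sequential conditions leading to positive objective multipliers, for problems without complementarity constraints, appear in [9,10]. What we add is the use of the vanishing penalty multiplier to reduce the whole theorem to one subproblem.

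Section 2 fixes the notation, and Sect. 3 states the two constraint qualifications. The proof is in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries

We write $a^+:=\max\{a,0\}$ and $\operatorname{supp}\xi:=\{i:\xi_i\ne0\}$. The norm is Euclidean, $\xi_I$ is the subvector of $\xi$ indexed by $I$, and $\nabla F(x)$ is the matrix with columns $\nabla F_i(x)$.

The MOPEC under study is

$$
\begin{aligned}
\min\ \ & f(x)=(f_1(x),\dots,f_r(x))\\
\text{s.t.}\ \ & g(x)\le0,\quad h(x)=0,\\
& G(x)\ge0,\quad H(x)\ge0,\quad \langle G(x),H(x)\rangle=0,
\end{aligned}\tag{1}
$$

where $f,g,h,G,H$ are continuously differentiable maps on $\mathbb R^n$ with finitely many components. Let $\mathcal F$ be its feasible set. Fix $x^*\in\mathcal F$ and, subtracting constants, assume throughout that $f(x^*)=0$. Put

$$
\begin{aligned}
\mathcal I_g^*&:=\{i:g_i(x^*)=0\}, &\mathcal I^*&:=\{i:G_i(x^*)=0<H_i(x^*)\},\\
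\mathcal J^*&:=\{i:G_i(x^*)=0=H_i(x^*)\}, &\mathcal K^*&:=\{i:G_i(x^*)>0=H_i(x^*)\}.
\end{aligned}
$$

**Definition 2.1** [1]

(a) The point $x^*$ is *locally Pareto optimal* iff every $x\in\mathcal F$ near $x^*$ with $f(x)\le0$ satisfies $f(x)=0$.

(b) The point $x^*$ is *proper Pareto M-stationary* iff there are multipliers $(\sigma,\lambda,\mu,u,v)$ with

$$
\begin{gathered}
\nabla f(x^*)\sigma+\nabla g(x^*)\lambda+\nabla h(x^*)\mu-\nabla G(x^*)u-\nabla H(x^*)v=0,\\
\sigma_1,\dots,\sigma_r\ge1,\quad \lambda\ge0,\quad \langle g(x^*),\lambda\rangle=0,\quad u_{\mathcal K^*}=0,\quad v_{\mathcal I^*}=0,\\
u_iv_i=0\ \text{ or }\ u_i,v_i>0\qquad(i\in\mathcal J^*).
\end{gathered}
$$

We collect the objectives and the active constraints in one map

$$
F:=\big(f,\ g_{\mathcal I_g^*},\ h,\ -G_{\mathcal I^*\cup\mathcal J^*},\ -H_{\mathcal K^*\cup\mathcal J^*}\big),
$$

so that $F(x^*)=0$ and $F_i=f_i$ for $i\le r$. Its components fall into three groups:

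- $A$ indexes the components $f$ and $g_{\mathcal I_g^*}$;
- $E$ indexes the components $h$, $-G_{\mathcal I^*}$ and $-H_{\mathcal K^*}$;
- $P$ consists of the index pairs $(i,j)$ of the components $(-G_l,-H_l)$, $l\in\mathcal J^*$.

Define the closed cones

$$
\begin{aligned}
\Lambda&:=\{y:\ y_A\le0,\ \ y_E=0,\ \ \max\{y_i,y_j\}=0\text{ for each }(i,j)\in P\},\\
M&:=\{\eta:\ \eta_A\ge0,\ \text{ and }\ \eta_i\eta_j=0\text{ or }\eta_i,\eta_j>0\text{ for each }(i,j)\in P\}.
\end{aligned}
$$

Inequalities that are strict at $x^*$ remain strict nearby. Hence, for $x$ near $x^*$,

$$
F(x)\in\Lambda\iff x\in\mathcal F\ \text{ and }\ f(x)\le0.\tag{2}
$$

Let $s:=f_1+\dots+f_r$. For proper Pareto M-stationarity, it suffices to solve

$$
\nabla F(x^*)\eta=-\nabla s(x^*),\qquad \eta\in M.\tag{3}
$$

Indeed, take $\sigma_i:=1+\eta_i$ for $i\le r$, read $\lambda,\mu,u,v$ from the other entries of $\eta$, and give the inactive constraints zero multipliers.

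## 3 Constraint Qualifications for MOPEC

For $k\in\{1,\dots,r\}$, the $k$-th ε-constraint subproblem is the single-objective problem with equilibrium constraints (MPEC)

$$
\min\ f_k(x)\quad\text{s.t.}\quad f_i(x)\le0\ \ (i\ne k),\quad x\in\mathcal F.\tag{P$_k$}
$$

Its active constraints are the components of $F$ other than $F_k$. Its multipliers with M-stationary signs therefore form the closed cone

$$
M_k:=\{\eta\in M:\eta_k=0\}.
$$

Call $\xi$ *$k$-abnormal* iff $0\ne\xi\in M_k$ and $\nabla F(x^*)\xi=0$. In this notation, the conditions used in [1] read as follows; see [2,11] and [6, Definition 1.1] for the MPEC versions.

**Definition 3.1**

(a) Problem $(\mathrm P_k)$ satisfies the *MPEC quasinormality* at $x^*$ iff there is no $k$-abnormal $\xi$ admitting a sequence $x^t\to x^*$ with $\xi_iF_i(x^t)>0$ for all $i\in\operatorname{supp}\xi$ and all $t$.

(b) Problem $(\mathrm P_k)$ satisfies the *MPEC-RCPLD* at $x^*$ iff there is a set $B\subseteq E$ such that, for all $x$ in a neighborhood of $x^*$:

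- (b1) $\{\nabla F_i(x)\}_{i\in B}$ is a basis of $\operatorname{span}\{\nabla F_i(x)\}_{i\in E}$;
- (b2) $\{\nabla F_i(x)\}_{i\in B\cup\operatorname{supp}\xi}$ is linearly dependent for every $k$-abnormal $\xi$ with $\xi_{E\setminus B}=0$.

(c) The *MOPEC quasinormality* holds at $x^*$ iff (a) holds for every $k$. The *MOPEC-RCPLD* holds at $x^*$ iff (b) holds for every $k$.

*Remark 3.1* The RCPLD is usually stated by choosing a basis $B$ at $x^*$ and requiring $\{\nabla F_i(x)\}_{i\in E}$ to have locally constant rank. This is (b1), because linear independence persists near $x^*$. The usual statement of (b2) also lists larger index sets, which changes nothing, since a family containing a dependent family is dependent.

## 4 Proper Pareto M-Stationarity for MOPEC

The following statement contains [1, Theorem 4.2].

**Theorem 4.1** *Let $x^*$ be a locally Pareto optimal solution of (1). Suppose that each problem $(\mathrm P_k)$ satisfies the MPEC quasinormality or the MPEC-RCPLD at $x^*$. Then $x^*$ is proper Pareto M-stationary. In particular, this is so under the MOPEC quasinormality and under the MOPEC-RCPLD.*

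*Proof* **Step 1: the penalty sequence.** Let $X$ be a closed ball centered at $x^*$ on which (2) and Definition 2.1(a) apply. For $t=1,2,\dots$, let $(x^t,y^t)$ minimize

$$
\varphi_t(x,y):=s(x)+\|x-x^*\|^2+\frac t2\|F(x)-y\|^2
$$

over $X\times\Lambda$. A minimizer exists because the sublevel sets in $X\times\Lambda$ are compact, and

$$
\varphi_t(x^t,y^t)\le\varphi_t(x^*,0)=0.\tag{4}
$$

Since $s$ is bounded on $X$, (4) gives $F(x^t)-y^t\to0$. Thus every cluster point $\bar x$ of $\{x^t\}$ satisfies $F(\bar x)\in\Lambda$ and $s(\bar x)+\|\bar x-x^*\|^2\le0$. By (2) and Pareto optimality, $s(\bar x)=0$, so $\bar x=x^*$.

Hence $x^t\to x^*$, and $x^t$ is interior to $X$ for large $t$. With $\eta^t:=t(F(x^t)-y^t)$, Fermat's rule in $x$ gives

$$
\nabla F(x^t)\eta^t=-\nabla s(x^t)-2(x^t-x^*)\longrightarrow-\nabla s(x^*).\tag{5}
$$

**Step 2: the multipliers belong to one subproblem.** The point $y^t$ is a nearest point of $\Lambda$ to $z:=F(x^t)$. So the residual $z-y^t$ has entry $z_i^+$ for $i\in A$ and entry $z_i$ for $i\in E$. On a pair $(i,j)\in P$, it is a shortest of the two vectors $(z_i^+,z_j)$ and $(z_i,z_j^+)$; by symmetry, say the first. Then $z_i>0$ forces $z_j\ge0$, since otherwise the second vector would be shorter. Consequently,

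$$
\eta^t\in M,\qquad \eta_i^t=tF_i(x^t)\quad\text{for all }i\in\operatorname{supp}\eta^t.\tag{6}
$$

By (4), $s(x^t)\le0$, so $f_k(x^t)\le0$ for some $k$. Pass to a subsequence on which $k$ is constant. Then $\eta_k^t=tf_k(x^t)^+=0$, that is, $\eta^t\in M_k$.

**Step 3: passage to the limit.** Suppose that (3) has no solution. Consider any sequence with

$$
\xi^t\in M_k,\qquad \nabla F(x^t)\xi^t=\nabla F(x^t)\eta^t.\tag{7}
$$

By (5), a cluster point of $\{\xi^t\}$ would solve (3), so $\|\xi^t\|\to\infty$. Let $\xi$ be a cluster point of $\{\xi^t/\|\xi^t\|\}$. Dividing (7) by $\|\xi^t\|$ shows that $\xi$ is $k$-abnormal. Moreover, for infinitely many $t$,

$$
\xi_i\xi_i^t>0\quad\text{for all }i\in\operatorname{supp}\xi.\tag{8}
$$

(i) If $(\mathrm P_k)$ satisfies the MPEC quasinormality, take $\xi^t:=\eta^t$. Then (6) and (8) give $\xi_iF_i(x^t)>0$ on $\operatorname{supp}\xi$ for infinitely many $t$, contrary to Definition 3.1(a).

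(ii) Otherwise, $(\mathrm P_k)$ satisfies the MPEC-RCPLD. The cone $M_k$ does not restrict the entries indexed by $E$. So, by (b1), system (7) has a solution with $\xi^t_{E\setminus B}=0$ for each large $t$. Take such a solution with the fewest nonzero entries outside $B$.

Fix a large $t$ satisfying (8). Then $\operatorname{supp}\xi\subseteq\operatorname{supp}\xi^t$, so (b2) applies and yields $\zeta\ne0$ with

$$
\nabla F(x^t)\zeta=0,\qquad \operatorname{supp}\zeta\subseteq B\cup\operatorname{supp}\xi^t.
$$

By (b1), $\zeta_i\ne0$ for some $i\notin B$. Among the ratios $\xi_i^t/\zeta_i$ for such $i$, let $\tau$ have the least absolute value. Outside $B$, passing from $\xi^t$ to $\xi^t-\tau\zeta$ keeps every zero entry, reverses no sign, and creates a new zero. Thus $\xi^t-\tau\zeta$ still solves (7) and vanishes on $E\setminus B$, contrary to the choice of $\xi^t$.

Hence (3) has a solution, and $x^*$ is proper Pareto M-stationary. □

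*Remark 4.1* Step 1 penalizes the problem of minimizing $s(x)$ subject to $f(x)\le0$ and $x\in\mathcal F$. This problem need not inherit either constraint qualification, which is why the choice of $k$ in Step 2 matters. Take $\mathcal F=\mathbb R^2$ and $f(x)=(x_1+x_2^2,\,-x_1+x_2^2)$. The origin is Pareto optimal. Each $(\mathrm P_k)$ has a single constraint with nonzero gradient, so it satisfies both conditions. However, $\nabla f_1(0)+\nabla f_2(0)=0$, while at $(0,\delta)$ with $\delta\ne0$ both objectives are positive and their gradients are independent. Both conditions therefore fail for the system $f(x)\le0$.

## 5 Conclusions

For a smooth MOPEC whose ε-constraint subproblems each satisfy the MPEC quasinormality or the MPEC-RCPLD at a locally Pareto optimal solution, one quadratic penalty proves proper Pareto M-stationarity of that solution. The sum of the objectives supplies the positive weights, and projection onto the complementarity set supplies the M-stationary signs. The inequality $s(x^t)\le0$ selects the subproblem whose constraint qualification completes the proof.
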